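# Reciprocal Co-RL: When Memoryless Peer Rewards Can Train a Log-Linear Cohort without Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-RL trains several models without labels by rewarding each for matching a peer's majority vote. Its convergence theorem covers two agents, two answers and one prompt. We study the number, diversity and topology of agents for log-linear policies whose parameters are shared across prompts, and for all memoryless rules that turn sampled answers into group-centered advantages.

Call a rule *trap-prone* if its expected dynamics can keep the worst agent at or below chance level forever, from an open set of initializations, although the only policy on which the agents can agree is almost always right. We prove that a rule that is not trap-prone exists **if and only if each agent draws at least three rollouts and the two-way supervision edges connect the cohort**. Every such rule obeys a conservation law. Majority-vote Co-RL does not, and every rule on a directed ring of three or more agents is trap-prone.

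For sufficiency we give a simple reciprocal rule. Whenever agreement is possible, its sampled updates with decreasing steps converge almost surely to the nearest agreeing parameters, from every initialization. Suppose the initial parameter errors are independent isotropic Gaussians with variances proportional to the learning rates. Then this limit is minimax optimal among all label-free procedures, and its error covariance is the parallel sum of the agents' scaled tangent kernels. For general smooth policies with reasoning traces, we obtain the same limit to first order in the initial error.

## 1 Introduction

Label-free reinforcement learning replaces a verifier by the models' own answers. A model rewarded for matching its own majority vote (Zuo et al., 2025) sharpens its initial beliefs, and long training can destroy its accuracy (He et al., 2026). Co-RL (Yang et al., 2026) takes the vote from another model instead, and arranges larger cohorts in a directed ring. For two agents on one binary prompt, Yang et al. prove that both learn the correct answer exactly when their initial success probabilities satisfy $p_A+p_B>1$. They leave open the roles of number, diversity and topology, and the design of supervision that makes better use of complementary agents.

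This leads to our question: *which peer rewards, on which supervision graphs, can extract everything that a cohort jointly knows?*

A single prompt cannot show the full difficulty. When parameters are shared across prompts, different models can make different patterns of mistakes. Agreement can then identify the right policy even if every agent starts out wrong on every prompt. The same sharing also lets an update on one prompt damage another.

We answer the question for log-linear agents and memoryless rules.

* **A necessary conservation law.** Unless the agents' expected reward signals cancel in a fixed linear combination, there is an instance on which all agents stay near accuracy $0$, although their only common policy has accuracy near $1$ (Proposition 2).
* **An exact criterion.** Some rule avoids traps if and only if there are at least three rollouts and the two-way edges connect the cohort (Theorems 1–3).
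* **An optimal rule.** Each agent rewards its peer's vote and penalizes its own, provided that both agents can act on both answers. This rule converges globally whenever agreement is possible. Under a Gaussian error model matched to the learning rates, no label-free procedure has smaller worst-case risk, even with access to all weights (Theorem 4).
* **A formula for number and diversity.** In that model the final error is an explicit function of the agents' tangent kernels, and is the same on every admissible graph (Corollary 1).

The impossibility results are worst-case statements about expected dynamics. We report no experiments.

## 2 Related Work

**Theory of label-free RL.** He et al. (2026) analyze the sharpening caused by intrinsic rewards. Ding (2026) explains the collapse of majority-vote self-rewarding by an instability of a parameter shared across prompts. Feng et al. (2026) prove convergence of peer-based self-training in a model with one scalar capability per agent. Yang et al. (2026), our starting point, compute the two-agent basin using a conserved quantity. These works analyze particular rewards. Our necessary conditions hold for a whole class of rules, on every graph.

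**Learning from agreement.** Agreement between views underlies co-training (Blum and Mitchell, 1998) and co-regularization (Sindhwani and Rosenberg, 2008). The parallel sum of matrices (Anderson and Duffin, 1969) already appears as the kernel of Bayesian co-training (Yu et al., 2011). Mohri et al. (2025) show that projection onto a set of coherent models gives monotone improvement, and they characterize maps between policies that have such guarantees. Projection onto an agreement set is thus a known target, and its optimality in Theorem 4 is classical least-squares theory. Our contribution is to determine when on-policy rewards from finitely many rollouts can reach it.

**Distillation and distributed optimization.** Mutual distillation (Zhang et al., 2018) trains each model directly on its peers' predictions. For kernel regression, Afonin and Karimireddy (2021) show that alternating distillation degrades, and Park et al. (2024) obtain nearly minimax rates using local labels. A policy gradient is more constrained, since it acts only through completions that the learner itself sampled. Our rule borrows the idea of canceling updates from zero-gradient-sum algorithms (Lu and Tang, 2012). It also resembles consensus by sampled opinions (Sarwate and Javidi, 2015) and the contrast with one's own samples in SPIN (Chen et al., 2024).

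## 3 Preliminary

### 3.1 Cohorts with Shared Parameters

Let $\mathcal D$ be a distribution with full support on a finite set of prompts $\mathcal X$. Let $\mathcal A$ be a finite set of answers, and let $a^\star(x)$ be the correct answer to $x$. There are $N\ge2$ agents. Agent $n$ has a policy $\pi_{\theta_n}$ over completions, an induced answer distribution $p_n(\cdot\mid x)$, and a learning rate $\eta_n>0$. Its accuracy is $\operatorname{Acc}_n=\mathbb E_x\,p_n(a^\star(x)\mid x)$.

Unless stated otherwise, agents are *log-linear*: a completion is an answer, and

$$
p_n(a\mid x)\propto\exp\bigl(b_n(x,a)+\langle\theta_n,\varphi_n(x,a)\rangle\bigr).
$$

The offsets, features and finite dimensions are arbitrary and may differ between agents. An agent with no parameters is *frozen*. Together, these data form an *instance*.

Write $\theta=(\theta_1,\dots,\theta_N)$ and $\|\theta\|^2=\sum_n|\theta_n|^2/\eta_n$. The *agreement set* is

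$$
\mathcal C=\{\theta:\ p_1(\cdot\mid x)=\dots=p_N(\cdot\mid x)\text{ for all }x\in\mathcal X\}.
$$

It is empty or an affine subspace. An instance is *$\varepsilon$-identifiable* if $\mathcal C$ is a single point and the accuracy there is at least $1-\varepsilon$.

### 3.2 Peer Reward Rules

Let $G$ be a directed graph on the agents, without loops, in which $j\to n$ means that $j$ supervises $n$. Let $G^{\leftrightarrow}$ be the undirected graph of pairs that supervise each other.

At step $t$ a prompt $x\sim\mathcal D$ is drawn. Each agent independently samples $K$ completions $y_n^k$, with answers $a_n^k$. A **rule** assigns bounded advantages $\hat A_n^k$ with $\sum_k\hat A_n^k=0$. They may depend arbitrarily on the answers of $n$, the answers of its supervisors, and a fresh random seed, but on nothing else. The update is

$$
\theta_n\leftarrow\theta_n+\frac{\gamma_t\eta_n}{K}\sum_{k=1}^K\hat A_n^k\,\nabla\log\pi_{\theta_n}(y_n^k\mid x).\tag{1}
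$$

As in Yang et al. (2026), we omit clipping and KL regularization. The class includes majority-vote self-rewarding (TTRL) and Co-RL with GRPO normalization (Shao et al., 2024). It also includes pooled votes, vote-margin weights and abstention. It excludes rewards that use token probabilities or earlier steps.

A rule is *decoupled* if each rollout's reward depends only on its own answer and the supervisors' answers. Its advantages are the centered rewards, with or without division by their standard deviation, and are zero for constant groups. Co-RL is decoupled.

Define the *force* on answer $a$ by $F_{n,a}=\mathbb E\bigl[\frac1K\sum_k\hat A_n^k\mathbf 1[a_n^k=a]\bigr]$. It is a function of the agents' answer distributions on the current prompt. Since the advantages sum to zero, the expected dynamics of a log-linear cohort are

$$
\dot\theta_n=\eta_n\,\mathbb E_x\sum_aF_{n,a}\,\varphi_n(x,a).\tag{2}
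$$

**Definition 1.** A rule is *trap-prone* if, for every $\varepsilon\in(0,1/4)$, there are an $\varepsilon$-identifiable instance with $\mathcal A=\{0,1\}$ and a nonempty open set of initializations from which (2) satisfies

$$
\min_n\operatorname{Acc}_n(\theta(t))\le\tfrac12+\varepsilon\qquad\text{for all }t\ge0.
$$

## 4 Method

### 4.1 The Reciprocal Rule

Call $v_n=a_n^1$ the *vote* of agent $n$, and call its other $K-1$ rollouts its *pool*. Let $C_n(a)$ count answer $a$ in the pool. An edge $\{n,j\}$ of $G^\leftrightarrow$ is *active* if $v_n\ne v_j$ and both of these answers occur in both pools. The **reciprocal rule** sets $\hat A_n^1=0$ and, for $k\ge2$,

$$
\hat A_n^k=K\sum_{j:\ \{n,j\}\text{ active}}\left(\frac{\mathbf 1[a_n^k=v_j]}{C_n(v_j)}-\frac{\mathbf 1[a_n^k=v_n]}{C_n(v_n)}\right).\tag{3}
$$

All agents then apply (1). They exchange only final answers, so they need no common architecture or tokenizer.

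### 4.2 Why the Updates Cancel

On an active edge, agent $n$ moves one unit of advantage, after division by $K$, from $v_n$ to $v_j$. Agent $j$ moves one unit the other way. The activity test ensures that neither moves unless the other can. Hence $\sum_nF_{n,a}=0$ for every answer, and the cancellation holds in every sample.

## 5 Theoretical Analysis

We first describe the dynamics, then show what every successful rule must satisfy, and finally analyze the reciprocal rule. Proofs are in Appendix A.

**Training dynamics.** For two answers, write $p_n=p_n(1\mid x)$, $\ell_n=\log\frac{p_n}{1-p_n}$ and $F_n=F_{n,1}$. For general $\mathcal A$, let $i$ range over triples consisting of a prompt $x$, an edge $\{n,j\}$ of $G^\leftrightarrow$ and a pair of distinct answers $\{a,b\}$. Fix an order within each pair, and set

$$
\Delta_i(\theta)=\log\frac{p_n(a\mid x)\,p_j(b\mid x)}{p_n(b\mid x)\,p_j(a\mid x)}.
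$$

Call a policy *smooth* if it has finitely many completions, their probabilities are positive and $C^3$ in the parameters, and each answer is produced by some completion. Completions may contain reasoning traces.

**Proposition 1 (Training dynamics).**

(a) *For any rule and two answers, $F_n$ is a polynomial in $p_n$ and the supervisors' probabilities. It has degree at most $K$ in each variable and is divisible by $p_n(1-p_n)$. Equation (2) becomes $\dot\theta_n=\eta_n\mathbb E_x[F_n\nabla_{\theta_n}\ell_n]$.*

(b) *For the reciprocal rule with $K\ge3$ and smooth policies, the expected dynamics are*

$$
\dot\theta_n=-\eta_n\sum_iw_i(\theta)\sinh\bigl(\Delta_i(\theta)/2\bigr)\nabla_{\theta_n}\Delta_i(\theta),\tag{4}
$$

*where the weights $w_i$ are positive $C^3$ functions.*

**Conservation is necessary.** A *conservation law* is an identity $\sum_n\alpha_nF_n\equiv0$ between the two-answer forces, with a constant vector $\alpha\ne0$.

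**Proposition 2 (Without conservation, every agent can be trapped).** *Suppose a rule has no conservation law. For every $\varepsilon\in(0,1/4)$ there is an $\varepsilon$-identifiable instance, with two answers and one scalar parameter per agent, that has the following property. From a nonempty open set of initializations, (2) keeps the accuracy of every agent at most $\varepsilon$ forever.*

For Co-RL with $K\ge2$, set $p_j=1$ for all $j\ne n$ and take $p_n\in(0,1)$. Then $F_n>0$ and all other forces vanish, so there is no conservation law. The same test, with $p_n\ne1/2$, applies to TTRL with odd $K\ge3$.

Our constructions use the fact that a policy gradient is very weak on prompts that an agent confidently gets wrong. Supervised training shares this weakness. The correct answer in these constructions is always $1$, so Proposition 2, applied to the rule "reward answer $1$", also produces traps for GRPO with ground-truth rewards.

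**Theorem 1 (Necessary conditions).** *If a rule is not trap-prone, then:*

1. *It has a conservation law in which every $\alpha_n$ is nonzero.*
2. *It does not sharpen an agreement: $F_n(q,\dots,q)=0$ for all $n$ and $q$.*
3. *It has $K\ge3$ and is not decoupled.*
4. *The graph $G^\leftrightarrow$ is connected.*

The last condition comes from on-policy learning. The distillation forces $p_{n-1}-p_n$ do sum to zero around a directed ring. They are not divisible by $p_n(1-p_n)$, however, so no rule produces them.

**Reciprocity is sufficient.**

**Theorem 2 (Global convergence).** *Let $K\ge3$ and let $G^\leftrightarrow$ be connected. Take any log-linear instance with $\mathcal C\neq\emptyset$ and any initialization $\theta^0$. Let $\hat\theta$ be the point of $\mathcal C$ nearest to $\theta^0$ in $\|\cdot\|$. Under the reciprocal rule:*

(a) *The expected dynamics converge exponentially to $\hat\theta$, and the distance to every point of $\mathcal C$ is nonincreasing.*

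(b) *For deterministic positive steps with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, the sampled updates (1) converge almost surely to $\hat\theta$. If $\gamma_t=(t+1)^{-\nu}$ with $\frac12<\nu<1$, then $\|\theta^t-\hat\theta\|^2=O_{\mathbb P}(t^{-\nu})$.*

Neither the sampling noise, nor $K$, nor the graph affects the limit. The rate constants depend on the instance and the initialization, and can be poor for very confident agents. Theorems 1 and 2 together give our main result.

**Theorem 3 (Exact criterion).** *A rule on $G$ with $K$ rollouts that is not trap-prone exists if and only if $K\ge3$ and $G^\leftrightarrow$ is connected. In particular, none exists on a directed ring with $N\ge3$.*

Theorem 2 also explains the boundary found by Yang et al. Take one prompt, free logits and equal learning rates. The limit is then the normalized geometric mean of the initial answer distributions. For two agents and two answers, its most likely answer is correct exactly when $p_Ap_B>(1-p_A)(1-p_B)$, that is, when $p_A+p_B>1$. The reciprocal rule does not sharpen this limit, so any majority vote is taken at inference.

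**Optimality.** Regard the initialization as a perturbation $\theta^0=\theta^\star+\xi$ of an unknown reference $\theta^\star\in\mathcal C$. A *label-free procedure* is any randomized function $\tilde\theta$ of $\theta^0$, the prompts and the models. It may be centralized and computationally unbounded. Let $P$ be the orthogonal projection, for $\|\cdot\|$, onto the direction space of $\mathcal C$.

**Theorem 4 (The limit is optimal).** *Assume the hypotheses of Theorem 2, and let $\mathcal L\ge0$ be any even convex loss.*

(a) *Fix $\theta^0$ and $R\ge\|\theta^0-\hat\theta\|$. Then $\tilde\theta=\hat\theta$ minimizes the largest value of $\mathcal L(\tilde\theta-\theta^\star)$ over all $\theta^\star\in\mathcal C$ with $\|\theta^0-\theta^\star\|\le R$.*

(b) *Suppose the errors $\xi_n\sim\mathcal N(0,\sigma^2\eta_nI)$ are independent. Then $\hat\theta$ is a sufficient statistic for $\theta^\star$, its error is $P\xi$, and every label-free procedure satisfies*

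$$
\sup_{\theta^\star\in\mathcal C}\mathbb E\,\mathcal L(\tilde\theta-\theta^\star)\ \ge\ \mathbb E\,\mathcal L(P\xi).
$$

**Number and diversity.** Center the logits within each prompt, so that they lie in a space of dimension $m=|\mathcal X|(|\mathcal A|-1)$. Let $\Phi_n$ map a change of $\theta_n$ to the change in these logits. In the Gaussian model, the initial logit error of agent $n$ has covariance $\Sigma_n=\sigma^2\eta_n\Phi_n\Phi_n^\top$, a multiple of its tangent kernel.

**Corollary 1 (Final error).** *In the setting of Theorem 4(b), the common final logit error has covariance $\Sigma_\infty$ given by the parallel sum*

$$
z^\top\Sigma_\infty z=\min\Bigl\{\sum_nz_n^\top\Sigma_nz_n:\ \sum_nz_n=z\Bigr\}.\tag{5}
$$

*For invertible kernels, $\Sigma_\infty=(\sum_n\Sigma_n^{-1})^{-1}$. Moreover:*

(a) *The final error vanishes if and only if $\bigcap_n\operatorname{range}\Sigma_n=\{0\}$.*

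(b) *For scalar weights with $\sum\beta_n=1$, we have $\Sigma_\infty\preceq\sum_n\beta_n^2\Sigma_n$, the error covariance of the weighted logit ensemble. For two agents, the gain over the equal-weight ensemble is exactly*

$$
\tfrac14(\Sigma_1+\Sigma_2)-\Sigma_\infty=\tfrac14(\Sigma_1-\Sigma_2)(\Sigma_1+\Sigma_2)^+(\Sigma_1-\Sigma_2).
$$

(c) *Let $m\ge200$. Suppose each $\Sigma_n$ has eigenvalues $1,2^{-s},\dots,m^{-s}$, with $s>1$, in independent uniformly random eigenbases. With probability at least $1-Ne^{-m/200}$,*

$$
\operatorname{tr}\Sigma_\infty=\Theta_s\bigl(m^{1-s}/N\bigr),
$$

*whereas the error covariance of every ensemble in (b) has trace at least $1/N$.*

Agents with identical kernels therefore gain only the factor $1/N$ of averaging. The agents in (c) gain a further power of the number of unlabeled prompts.

**Beyond log-linear policies.** For general architectures our result is local.

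**Proposition 3 (Smooth policies).** *Let $K\ge3$ and let $G^\leftrightarrow$ be connected. Suppose smooth policies have equal answer distributions at $\theta^\star$. Let $P$ be the orthogonal projection, for $\|\cdot\|$, onto the common kernel of the differentials $D\Delta_i(\theta^\star)$. Fix $\xi$. Run the reciprocal rule from $\theta^\star+\sigma\xi$ for $T=\lceil\sigma^{-3}\log(1/\sigma)\rceil$ steps of size $\sigma^3$. As $\sigma\to0$,*

$$
(\theta^T-\theta^\star)/\sigma\longrightarrow P\xi\quad\text{in probability}.
$$

> **Takeaway: a reciprocal cohort can recover answers that all of its members get wrong.** Take two binary prompts. Let the logits of the correct answers be $(5+\theta_A,\,5+2\theta_A)$ for agent $A$ and $(5+2\theta_B,\,5+\theta_B)$ for agent $B$. At $\theta_A=\theta_B=-6$, both agents prefer the wrong answer on both prompts. All Co-RL forces are then negative, and its expected dynamics drive accuracy to $0$. The agents can agree only at $\theta_A=\theta_B=0$, so the reciprocal rule takes both above $99\%$.

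## 6 Conclusion

For log-linear cohorts and memoryless answer-based rules, the three design variables have separate roles. Topology and group size decide whether traps can be avoided. When they can, the reciprocal rule reaches the nearest agreement. In the Gaussian model, number and diversity then determine the remaining error through a parallel sum.

The positive results assume that the agents can match their answer distributions exactly, and they cannot remove an error that all agents share. Approximate agreement, rules with memory or KL penalties, and global guarantees under feature learning remain open.

## References

* A. Afonin and S. P. Karimireddy. Towards model agnostic federated learning using knowledge distillation. arXiv:2110.15210, 2021.
* W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 1969.
* C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.* 25, 1970.
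* A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
* Z. Chen, Y. Deng, H. Yuan, K. Ji and Q. Gu. Self-play fine-tuning converts weak language models to strong language models. *ICML*, 2024.
* P. Ding. Collective dynamics of self-reinforcement: How cross-task coupling drives policy collapse in unsupervised RLVR. arXiv:2610.37553, 2026.
* S. Feng, H. Zhang, F. Nie, S. Kakade and Y. Chen. Peer-predictive self-training for language model reasoning. arXiv:2604.13356, 2026.
* M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.
* B. He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.
* J. Lu and C. Y. Tang. Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case. *IEEE Trans. Automat. Control* 57, 2012.
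* M. Mohri, J. Schneider and Y. Wu. Coherence mechanisms for provable self-improvement. arXiv:2511.08440, 2025.
* S. Park, K. Hong and G. Hwang. A kernel perspective on distillation-based collaborative learning. arXiv:2410.17592, 2024.
* H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
* A. D. Sarwate and T. Javidi. Distributed learning of distributions via social sampling. *IEEE Trans. Automat. Control* 60, 2015.
* Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
* V. Sindhwani and D. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. *ICML*, 2008.
* Y. Yang, Y. Bian, Y. Tian, D. Fu, T. Huang, Y. Shi, Z. Xiao, N. Vasconcelos and Y. Li. Co-RL: Unsupervised reasoning emerges from diverse cohort in multi-agent RL. arXiv:2608.17253, 2026.
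* S. Yu, B. Krishnapuram, R. Rosales and R. B. Rao. Bayesian co-training. *JMLR* 12, 2011.
* Y. Zhang, T. Xiang, T. Hospedales and H. Lu. Deep mutual learning. *CVPR*, 2018.
* Y. Zuo et al. TTRL: Test-time reinforcement learning. arXiv:2504.16084, 2025.

## Appendix A: Complete Proofs

### A.1 Proof of Proposition 1

**General rules.** After averaging over the seed, $F_n$ is a finite sum over the answer lists of $n$ and its supervisors. The probability of each outcome is a polynomial of degree $K$ in each of their variables. If $p_n=0$, no rollout of $n$ has answer $1$, so $F_n=0$. If $p_n=1$, all of them do, and $F_n=0$ because the advantages sum to zero. This proves divisibility. Finally, $F_{n,0}=-F_{n,1}$ and $\nabla_{\theta_n}\ell_n=\varphi_n(x,1)-\varphi_n(x,0)$, which gives the stated form of (2).

**The reciprocal rule.** Condition on the prompt and all answers. A completion with answer $a$ has mean score

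$$
\sum_{y\text{ with answer }a}\frac{\pi_{\theta_n}(y\mid x)}{p_n(a\mid x)}\nabla\log\pi_{\theta_n}(y\mid x)=\nabla\log p_n(a\mid x).
$$

An active edge with votes $(v_n,v_j)=(a,b)$ therefore contributes $-\nabla\Delta_i$ to the joint update, before learning rates and step sizes. Votes $(b,a)$ contribute $+\nabla\Delta_i$. For log-linear agents these are the exact sampled contributions.

Let $\kappa_n$ be the probability that the pool of $n$ contains both $a$ and $b$. It is a polynomial in $p_n(\cdot\mid x)$, and it is positive because $K-1\ge2$. Votes and pools are independent. Suppressing $x$ in the probabilities, the coefficient of $-\nabla\Delta_i$ is

$$
\mathcal D(x)\kappa_n\kappa_j\bigl[p_n(a)p_j(b)-p_n(b)p_j(a)\bigr].
$$

This equals $w_i\sinh(\Delta_i/2)$, with $w_i=2\mathcal D(x)\kappa_n\kappa_j\sqrt{p_n(a)p_n(b)p_j(a)p_j(b)}$. ∎

### A.2 Proof of Proposition 2

Write $F=(F_1,\dots,F_N)$, and let $DF(\ell)$ be its Jacobian in the logits. A matrix is *Hurwitz* if all its eigenvalues have negative real part. We use two standard facts.

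* **Fisher–Fuller theorem** (Fisher and Fuller, 1958; Ballantine, 1970). If all leading principal minors of a real matrix $B$ are positive, there is a positive diagonal $\Lambda$ such that all eigenvalues of $\Lambda B$ are positive.
* **Integrals lie in the cone of values.** The integral of an integrable function $f$ with values in a finite-dimensional space is a finite nonnegative combination of its values. To see this, apply the fact that a mean lies in the convex hull of the range to $f/|f|$, under the probability density proportional to $|f|$.

**Lemma 1.** *If $F_1,\dots,F_N$ are linearly independent, there are finitely many points $\ell^r\in\mathbb R^N$, weights $\mu_r>0$ and a positive diagonal $\Lambda$ such that $\Lambda\sum_r\mu_rDF(\ell^r)$ is Hurwitz.*

*Proof.* In probability coordinates, $DF$ extends continuously to the cube $[0,1]^N$ as

$$
J(p)_{nj}=p_j(1-p_j)\,\partial F_n/\partial p_j.
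$$

Let $\mathcal M$ be the set of finite nonnegative combinations of the matrices $J(p)$. Being Hurwitz is an open condition, so boundary points can be moved into the interior at the end. By the Fisher–Fuller theorem, it suffices to find $M\in\mathcal M$ whose leading principal minor of order $k$ has sign $(-1)^k$ for every $k$, after relabeling the agents.

**Step 1: a filtration by faces.** A face of the cube has a set $U$ of free coordinates, with the others fixed at $0$ or $1$. On such a face, $F$ takes values in the coordinate subspace $\mathbb R^U$, and the columns of $J$ outside $U$ vanish.

Let $R_d$ be the span of the values of $F$ on faces of dimension at most $d$. Then $R_0=\{0\}$, and linear independence gives $R_N=\mathbb R^N$. Let $\Pi_d$ be the orthogonal projection onto $R_{d-1}^\perp$.

**Step 2: rank-one matrices of both signs.** Fix a face of dimension $d\ge1$ with free set $U$, and let $g=\Pi_dF$ on it. The polynomial $g$ vanishes on the boundary of the face, so it is divisible by $\prod_{j\in U}p_j(1-p_j)$. Hence $g$ and $Dg=\Pi_dJ$ decay exponentially as functions of $\ell\in\mathbb R^U$.

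For $\omega\in\mathbb R^U$ and $\vartheta\in\mathbb R$, put

$$
v=\int_{\mathbb R^U}\cos(\omega\cdot\ell+\vartheta)\,g(\ell)\,d\ell .
$$

Integration by parts gives

$$
\int_{\mathbb R^U}\bigl(1\mp\sin(\omega\cdot\ell+\vartheta)\bigr)\,\Pi_dJ\,d\ell=\pm\,v\omega^\top.
$$

The scalar factor is nonnegative, so

$$
\pm v\omega^\top\in\Pi_d\mathcal M.\tag{6}
$$

By uniqueness of the Fourier transform, the vectors $v$ have the same span as the values of $g$. Over all faces of dimension $d$, they therefore span $\Pi_dR_d=R_d\cap R_{d-1}^\perp$.

**Step 3: an adapted basis.** Choose a basis $v_1,\dots,v_N$ of $\mathbb R^N$ among these vectors, with face dimensions $d(1)\le\dots\le d(N)$, free sets $U_k$ and frequencies $\omega_k$. Each $v_k$ lies in $\Pi_{d(k)}\mathbb R^{U_k}$. Using a fixed linear right inverse, lift it to $u_k\in\mathbb R^{U_k}$ with $\Pi_{d(k)}u_k=v_k$.

Since $u_k-v_k\in R_{d(k)-1}$, the vectors $\{u_k:d(k)\le d\}$ form a basis of $R_d$ for each $d$. By (6), there are $M_k^\pm\in\mathcal M$ such that

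$$
\text{all columns of }M_k^\pm\mp u_k\omega_k^\top\text{ lie in }\operatorname{span}(u_1,\dots,u_{k-1}).\tag{7}
$$

Let $Y=[u_1\cdots u_N]$ and $\Omega=[\omega_1\cdots\omega_N]$. Write $Y_{[k]}$ and $\Omega_{[k]}$ for their leading $k\times k$ blocks. Since $Y$ is invertible, we can relabel the agents so that every $\det Y_{[k]}$ is nonzero.

Each $\det\Omega_{[k]}$ is a polynomial on $\prod_l\mathbb R^{U_l}$. It is not identically zero, because $\Omega=Y$ belongs to that space. An arbitrarily small change of the frequencies thus makes all these determinants nonzero. The vector $u_k$ depends continuously on $\omega_k$ and remains in $R_{d(k)}$. The minors of $Y$ therefore stay nonzero, and (7) holds for the new vectors with new matrices $M_k^\pm$.

**Step 4: choosing the signs.** For signs $s_k$ and small $\delta>0$, let $M=\sum_k\delta^kM_k^{s_k}\in\mathcal M$. By (7), row $k$ of $Y^{-1}M$ is $s_k\delta^k\omega_k^\top+O(\delta^{k+1})$. Thus

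$$
M=Y\operatorname{diag}(s_k\delta^k)\bigl(\Omega^\top+O(\delta)\bigr).
$$

The Cauchy–Binet formula gives

$$
\det M_{[k]}=\delta^{k(k+1)/2}\bigl(s_1\cdots s_k\det Y_{[k]}\det\Omega_{[k]}+O(\delta)\bigr).
$$

Choose $s_1,\dots,s_N$ in turn so that the leading coefficient has sign $(-1)^k$. Then take $\delta$ small. ∎

**Notation for instances.** Here and in Appendix A.3, every agent has one scalar parameter or is frozen. The prompt $(c,\psi)$, with $c\in\mathbb R$ and $\psi\in\mathbb R^N$, gives agent $n$ the logit $c+\psi_n\theta_n$. Frozen agents have $\psi_n=0$. The correct answer is always $1$, and $\theta=0$ always lies in $\mathcal C$. We leave prompt weights unnormalized, which only rescales time.

**Building the trap.** Take $\ell^r,\mu_r,\Lambda$ from Lemma 1, and set $\eta_n=\Lambda_{nn}$. For each $r$ and $s=\pm1$, include the prompt $(-sL,\ \ell^r+sL\mathbf 1)$ with weight $\mu_r$.

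Substitute $\theta=\mathbf 1+z/L$. The logit of agent $n$ on this prompt becomes $\ell_n^r+sz_n+\ell_n^rz_n/L$. By Proposition 1(a), as $L\to\infty$,

$$
L^{-2}\dot z\longrightarrow X(z)=\Lambda\sum_r\mu_r\bigl[F(\ell^r+z)-F(\ell^r-z)\bigr]
$$

uniformly on bounded sets. We have $X(0)=0$, and $DX(0)$ is Hurwitz. A quadratic Lyapunov function gives a closed ellipsoid $E$ around $0$ on whose boundary $X$ points strictly inward. Fix $L$ so large that the actual field points strictly inward on the boundary of $B=\mathbf 1+E/L$, and $B\subset[\frac12,\frac32]^N$.

**Making the instance identifiable.** Add the prompts $(0,e_n)$ for $n=1,\dots,N$, with weights small enough to preserve the inward property. Agreement on $(0,e_n)$ forces $\theta_n=0$. Hence $\mathcal C=\{0\}$.

**Separating the accuracies.** Add the prompt $(Q,-4Q\mathbf 1)$, with a fraction $1-\varepsilon/2$ of the total weight. On $B$, all its logits are at most $-Q$. Since $p_n$ divides $F_n$, its contribution to the field on $B$ is $O(Qe^{-Q})$. For large $Q$, the set $B$ therefore remains forward invariant.

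On $B$, every agent has accuracy at most $\varepsilon/2+e^{-Q}$. At $\theta=0$, the accuracy is at least $1-\varepsilon/2-e^{-Q}$. Taking $e^{-Q}\le\varepsilon/2$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Assume that the rule is not trap-prone. Each construction below works for every $\varepsilon$ once $Q$ is large, and so gives a contradiction. All learning rates are $1$.

**Every conservation law involves all agents.** By Proposition 2, a conservation law exists. Suppose some conservation law $\alpha$ has support $S\ne\{1,\dots,N\}$. Freeze the agents outside $S$, and use the two prompts $(Q,\pm\mathbf 1_S)$ with equal weights. Agreement with a frozen agent forces $\theta=0$, so the instance is $e^{-Q}$-identifiable.

The quantity $\sum_{n\in S}\alpha_n\theta_n$ is constant along trajectories. On the open set where its absolute value exceeds $2Q\sum_n|\alpha_n|$, some agent has $|\theta_n|>2Q$ at each time. That agent has accuracy at most $\frac12+e^{-Q}$. This contradiction proves (1), and shows that *every* conservation law has full support.

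**Agreements are stationary.** In logit coordinates, suppose that $F_n(c\mathbf 1)\neq0$, and let $s$ be its sign. Freeze all other agents and take the prompt $(c,se_n)$. The drift of $\theta_n$ is positive at $0$, and hence at some $\rho>0$.

Add $(Q,-2Qe_n/\rho)$ with a fraction $1-\varepsilon/2$ of the weight. Its contribution at $\theta_n=\rho$ is $O(Qe^{-Q})$, so $(\rho,\infty)$ is forward invariant for large $Q$. Agent $n$ has accuracy at most $\varepsilon$ there, while the instance is $\varepsilon$-identifiable. This proves (2).

**Three rollouts are needed.** Fix $n$, and let $f_q(p)$ be $F_n$ evaluated at $p_n=p$ and $p_j=q$ for $j\ne n$. Suppose $f_q\equiv0$ for all $q\in(0,1)$. With the other agents frozen and the single prompt $(Q,e_n)$, the parameter $\theta_n$ never moves. The set $\{\theta_n<-2Q\}$ is then a trap.

So $f_q\not\equiv0$ for some $q\in(0,1)$. This polynomial has degree at most $K$ and vanishes at $0$, $q$ and $1$. Hence $K\ge3$.

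**The rule is not decoupled.** For a decoupled rule, let $Z$ be the reward for answer $1$ minus the reward for answer $0$. It depends only on the supervisors' answers. With $C\sim\operatorname{Bin}(K,p_n)$, the force without and with standardization is, respectively,

$$
\mathbb E[Z]\;\frac{\mathbb E[C(K-C)]}{K^2}
\qquad\text{or}\qquad
\mathbb E[\operatorname{sign}Z]\;\frac{\mathbb E\sqrt{C(K-C)}}{K}.
$$

In either case, $f_q$ is a constant times a function that is positive on $(0,1)$. Then $f_q(q)=0$ forces $f_q\equiv0$, which was just excluded. This proves (3).

**Two-way edges connect the cohort.** Every monomial of $F_n$ contains $p_n$. A monomial occurring in both $F_n$ and $F_j$ therefore contains $p_n$ and $p_j$. This is possible only if $n$ and $j$ supervise each other.

Let $S$ be a connected component of $G^\leftrightarrow$, and let $\alpha$ be as in (1). The polynomials $\sum_{n\in S}\alpha_nF_n$ and $\sum_{n\notin S}\alpha_nF_n$ have no monomial in common, and their sum is zero. Each is therefore zero. The first is a conservation law with support $S$, so $S$ contains all agents. This proves (4). ∎

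### A.4 Proofs of Theorems 2 and 3

From now on, replace $\theta_n$ by $\theta_n/\sqrt{\eta_n}$. All learning rates become $1$, and $\|\cdot\|$ becomes the Euclidean norm. Write $h(\theta)$ for the vector field (4).

**The projection is conserved.** Each $\Delta_i$ is affine. Since $G^\leftrightarrow$ is connected, $\mathcal C$ is their common zero set. Let $\mathcal T$ be its direction space. The constant vectors $\nabla\Delta_i$ span $\mathcal T^\perp$.

By Appendix A.1, every sampled update is $\gamma_t$ times a signed sum of at most $|E(G^\leftrightarrow)|$ of these vectors. Both the sampled and the expected trajectories therefore remain in $\theta^0+\mathcal T^\perp=\hat\theta+\mathcal T^\perp$. Sampled updates have norm at most $b\gamma_t$ for a constant $b$.

**The distance decreases.** For any $\theta^\star\in\mathcal C$, we have $\langle\theta-\theta^\star,\nabla\Delta_i\rangle=\Delta_i(\theta)$. Hence

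$$
-\langle\theta-\theta^\star,h(\theta)\rangle=W(\theta):=\sum_iw_i\Delta_i\sinh(\Delta_i/2)\ \ge\ \frac12\sum_iw_i\Delta_i^2.\tag{8}
$$

On $\hat\theta+\mathcal T^\perp$, the sum $\sum_i\Delta_i^2$ is a positive definite quadratic form in $\theta-\hat\theta$. The weights $w_i$ have positive lower bounds on bounded sets. For each $\rho$, there is thus $\lambda_\rho>0$ such that, on this affine space,

$$
W(\theta)\ge\lambda_\rho\|\theta-\hat\theta\|^2\qquad\text{whenever }\|\theta-\hat\theta\|\le\rho.\tag{9}
$$

Equation (8) shows that the distance to every $\theta^\star\in\mathcal C$ is nonincreasing. Equation (9), with $\rho=\|\theta^0-\hat\theta\|$, gives exponential convergence. This proves (a).

**Sampled updates.** Let $V_t=\|\theta^t-\hat\theta\|^2$. Conditionally on the past,

$$
\mathbb E_tV_{t+1}\le V_t-2\gamma_tW(\theta^t)+b^2\gamma_t^2.
$$

We follow Robbins and Siegmund (1971). The process $V_t+b^2\sum_{s\ge t}\gamma_s^2$ is a nonnegative supermartingale, so $V_t$ converges almost surely. Summing expectations shows that $\sum_t\gamma_tW(\theta^t)<\infty$ almost surely. Almost every path is bounded, so (9) gives $\sum_t\gamma_tV_t<\infty$. Since $\sum\gamma_t=\infty$, the limit of $V_t$ is zero.

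**Rate.** Let $\tau$ be the first time that $V_t>\rho^2$. The supermartingale maximal inequality gives

$$
\mathbb P(\tau<\infty)\le\Bigl(V_0+b^2\sum_t\gamma_t^2\Bigr)\Big/\rho^2.
$$

The numbers $u_t=\mathbb E[V_t\mathbf 1_{\tau>t}]$ satisfy $u_{t+1}\le(1-2\lambda_\rho\gamma_t)u_t+b^2\gamma_t^2$. For the stated steps, $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, and induction gives $u_t=O(\gamma_t)$. Since $\rho$ can be arbitrarily large, Markov's inequality gives $V_t=O_{\mathbb P}(\gamma_t)$. This proves Theorem 2.

**Theorem 3.** Necessity is Theorem 1. For sufficiency, Theorem 2(a) takes every agent to a limiting accuracy of at least $1-\varepsilon>\frac12+\varepsilon$ on every $\varepsilon$-identifiable instance with $\varepsilon<1/4$. ∎

### A.5 Proof of Theorem 4

An even convex function satisfies

$$
\mathcal L(u)\le\tfrac12\mathcal L(c+u)+\tfrac12\mathcal L(c-u)\qquad\text{for all }c,u.\tag{10}
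$$

**Bounded errors.** By Pythagoras, the admissible references form a ball in $\mathcal C$ centered at $\hat\theta$. Apply (10) to each pair $\hat\theta\pm u$ in this ball, with $c=\tilde\theta-\hat\theta$. This proves (a).

**Gaussian errors.** After rescaling, $\xi\sim\mathcal N(0,\sigma^2I)$. We have $\hat\theta=\theta^\star+P\xi$. The remainder $\theta^0-\hat\theta=(I-P)\xi$ is independent of $\hat\theta$, and its law does not depend on $\theta^\star$. Thus $\hat\theta$ is sufficient.

Put an isotropic Gaussian prior of variance $\tau^2$ on $\mathcal C$. The posterior, centered at its mean, has the law of $rP\xi$, where $r^2=\tau^2/(\tau^2+\sigma^2)$. By (10) and symmetry, every procedure has Bayes risk at least $\mathbb E\,\mathcal L(rP\xi)$. Its worst-case risk is no smaller. Let $\tau\to\infty$ and apply monotone convergence. ∎

### A.6 Proof of Corollary 1

**The parallel sum.** In rescaled coordinates,

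$$
\mathcal T=\{u:\Phi_1u_1=\dots=\Phi_Nu_N\},\qquad
\mathcal T^\perp=\Bigl\{(\Phi_n^\top z_n)_n:\sum_nz_n=0\Bigr\}.
$$

The final logit error is $\Phi_1(P\xi)_1$. Its inner product with $z$ has variance

$$
\sigma^2\bigl\|P(\Phi_1^\top z,0,\dots,0)\bigr\|^2=\sigma^2\operatorname{dist}\bigl((\Phi_1^\top z,0,\dots,0),\mathcal T^\perp\bigr)^2.
$$

This is (5). For invertible kernels, the minimizer is $z_n=\Sigma_n^{-1}(\sum_j\Sigma_j^{-1})^{-1}z$, which gives the inverse formula.

**Parts (a) and (b).** The vector $P\xi$ is a nondegenerate Gaussian on $\mathcal T$. The map $u\mapsto\Phi_1u_1$ sends $\mathcal T$ onto $\bigcap_n\operatorname{range}\Phi_n$, which proves (a).

Taking $z_n=\beta_nz$ in (5) gives the inequality in (b). For two agents, put $S=\Sigma_1+\Sigma_2$, $D=\Sigma_1-\Sigma_2$ and $z_{1,2}=(z\pm y)/2$. The objective becomes $\frac14(z^\top Sz+2y^\top Dz+y^\top Sy)$. Since $\operatorname{range}D\subseteq\operatorname{range}S$, it is minimized at $y=-S^+Dz$. This gives the identity.

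**Part (c).** From $\Sigma_n^{-1}\preceq m^sI$ we get $\operatorname{tr}\Sigma_\infty\ge m^{1-s}/N$.

For the upper bound, let $k=\lfloor m/200\rfloor$, and let $E_n$ project onto the top $k$ eigenvectors of $\Sigma_n$. The unit sphere of each such subspace has a $\frac14$-net of size at most $9^k$, which we fix in its eigenbasis. The operator norm $\|E_1E_2\|$ is at most twice the largest absolute inner product between the two nets. Two independent uniform unit vectors have absolute inner product above $\frac14$ with probability at most $2e^{-m/32}$. Therefore

$$
\mathbb P\bigl(\|E_1E_2\|>\tfrac12\bigr)\le2\cdot81^ke^{-m/32}\le2e^{-m/200}.
$$

Outside this event, $\|E_1+E_2\|\le1+\|E_1E_2\|\le\frac32$, and so

$$
\Sigma_1^{-1}+\Sigma_2^{-1}\succeq k^s(2I-E_1-E_2)\succeq\tfrac12k^sI.
$$

Apply this to $\lfloor N/2\rfloor$ disjoint pairs. With the stated probability, $\operatorname{tr}\Sigma_\infty\le2mk^{-s}/\lfloor N/2\rfloor$. Finally, $\operatorname{tr}\Sigma_n\ge1$ and $\sum\beta_n^2\ge1/N$, which gives the bound for ensembles. ∎

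### A.7 Proof of Proposition 3

By Proposition 1(b), the field $h$ is $C^2$. All $\Delta_i$ vanish at $\theta^\star$, so

$$
h(\theta^\star+e)=-He+O(\|e\|^2),\qquad H=\frac12\sum_iw_i\nabla\Delta_i\nabla\Delta_i^\top\Big|_{\theta^\star}.
$$

The matrix $H$ is positive semidefinite, and $P$ projects onto its kernel.

Put $\gamma=\sigma^3$ and $e_t=\theta^t-\theta^\star$. Let $\tau$ be the first time that $\|e_t\|>(\|\xi\|+1)\sigma$. For $t\le T\wedge\tau$,

$$
e_t=(I-\gamma H)^t\sigma\xi+\gamma\sum_{s<t}(I-\gamma H)^{t-1-s}(r_s+\zeta_s),
$$

where $\|r_s\|=O(\sigma^2)$ and the $\zeta_s$ are uniformly bounded martingale differences. For small $\sigma$, we have $0\preceq I-\gamma H\preceq I$. The terms $r_s$ then contribute $O(\gamma T\sigma^2)=o(\sigma)$.

In each eigendirection of $H$, the weights multiplying $\zeta_s$ are monotone in $s$ and lie in $[0,1]$. Summation by parts bounds the noise contribution in that direction by

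$$
2\gamma\max_{t\le T\wedge\tau}\Bigl\|\sum_{s<t}\zeta_s\Bigr\|.
$$

By Doob's inequality, this is $O_{\mathbb P}(\gamma\sqrt T)=o_{\mathbb P}(\sigma)$.

Thus $e_t=(I-\gamma H)^t\sigma\xi+o_{\mathbb P}(\sigma)$, uniformly for $t\le T\wedge\tau$. The first term has norm at most $\sigma\|\xi\|$, so $\mathbb P(\tau\le T)\to0$. Since $\gamma T\to\infty$, we have $(I-\gamma H)^T\to P$, and the claim follows. ∎
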